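\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}


\title{\bf Continuous Neurons without Self-Couplings: Large Networks Are
Universal for $N-2$ Outputs but Not for $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Kohring introduced neurons of arbitrary internal complexity and stated that a
network of $N$ of them can approximate any continuous map of $\R^N$ in one time
step. As the neurons have no self-couplings, this cannot hold as stated. We ask
how much can be recovered by running the network for longer, when the neurons
are continuous, broadcast one real number each and keep no other memory. For
every $N\ge2$, the map $x\mapsto4x(1-\|x\|_\infty)$ of the cube $[-1,1]^N$
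cannot be approximated with uniform error below $1/3$, however complex the
neurons are and however long the network runs. On the other hand, for
$N\ge60$, any $N-2$ continuous functions on the cube can be uniformly
approximated at once, in two time steps and with no additional neurons. One
step does not suffice. The case of $N-1$ functions is left open.
\end{abstract}

\section{Introduction}

Since the work of Hopfield~\cite{Hop}, it has been customary to build attractor
networks without self-couplings. Each neuron receives the signals of all the
others, but not its own. For a simple neuron in a large network this looks like
a harmless convention, since it removes one input out of $N$.

Kohring~\cite{Koh} replaced the simple neuron by a generalized artificial
neuron (GAN), which has any number of internal variables and communicates
through a characteristic function of them. He observed that a GAN with a linear
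characteristic function is a three layer feed-forward network, and hence a
universal approximator. From this he concluded that $N$ GANs can approximate any
continuous map from $\R^N$ to $\R^N$ at each time step. His dynamics, however,
retains the usual convention, and a neuron which does not receive a coordinate
cannot even copy it.

One might expect that a few more time steps would repair this, because the
other neurons can tell a neuron what it has missed. But they have nowhere to put
the message. The state consists of $N$ real numbers, and all of them are
occupied by the input. How much, then, can such a network compute?

Previous work on computing with few real variables has mostly concerned deep,
narrow feed-forward networks. With $n$ inputs and $m$ outputs, a width of about
$n+m$ suffices for uniform approximation~\cite{HS,KL}, and a width of
$\max(n,m)$ is necessary for any activation function~\cite{Cai}. For continuous
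monotone activation functions, and some related ones, width $n$ fails even for a
single output~\cite{HS,Joh,RCG,RL}, and much larger lower bounds hold in certain
dimensions~\cite{CW}. These obstructions rest on the fact that a layer is close
to a homeomorphism. They do not apply to a network of GANs, which can fold its
state space in very complicated ways. Kolmogorov's superposition
theorem~\cite{Kol} does allow arbitrary continuous functions as units, but it
uses $2n+1$ intermediate variables. Computation with no spare variables is well
understood over finite alphabets~\cite{GR}, where continuity is not an issue.

We give two results which nearly meet. For $N\ge2$, no amount of time or
internal complexity allows $N$ continuous neurons without self-couplings to
approximate $N$ arbitrary functions uniformly. For $N\ge60$, two time steps
allow them to approximate $N-2$ arbitrary continuous functions. The second
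result is the harder one. It shows that, in contrast to the narrow networks
above, a large network of GANs meets no obstruction until almost every neuron is
asked for an output.

Section two defines the model. Section three presents a map which cannot be
approximated. Section four describes what can be done in two time steps, and
section five considers networks in which some self-couplings are restored. A
discussion closes the paper. The longer proofs are in the appendices.

\section{Networks without Self-Couplings}

Let $x_i(t)$ be the value of the characteristic function of neuron $i$ at time
$t$. With $Q$ internal variables and a linear characteristic function, the
dynamics of \cite[section 4.1]{Koh} is $x(t+1)=G(x(t))$, where
\begin{equation}
G_i(x)=\sum_{a=1}^Q J_i^a\,\mathcal S\Bigl(\sum_{j\ne i}W_{ij}^ax_j
-\theta_i^a\Bigr).
\label{eq:dyn}
\end{equation}
The activation function $\mathcal S$ may be any continuous function which is not
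a polynomial, for instance a sigmoid. We have included thresholds $\theta_i^a$
because they are needed in the theorem of Leshno et al.~\cite{LLPS}. That
theorem states that, for such an $\mathcal S$, linear combinations of the
functions $z\mapsto\mathcal S(w\cdot z-\theta)$ approximate every continuous
function uniformly on every compact subset of $\R^d$.

Throughout, $\|\cdot\|$ is the maximum norm, distances refer to this norm, and
$K=[-1,1]^N$. We write $e_j$ for the $j$-th unit vector and $\pi_jx$ for $x$
with its $j$-th coordinate deleted. A function is \textit{$j$-blind} if it
depends only on $\pi_jx$. As $Q$ grows, $G_i$ can approximate any continuous
$i$-blind function, and nothing else.

\subsection{Universality}

Let $n,m\le N$. An input $z\in[-1,1]^n$ is placed on the first $n$ neurons, and
any remaining neurons start at zero. We call networks of $N$ neurons
\textit{$(n,m)$-universal} if, for every continuous $F:[-1,1]^n\to\R^m$ and
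every $\varepsilon>0$, there are a network of the form (\ref{eq:dyn}) and a time
$T$ such that
\begin{equation}
|x_i(T)-F_i(z)|<\varepsilon\qquad\text{for all $z$ and all $i\le m$}.
\label{eq:univ}
\end{equation}
Both $Q$ and $T$ may depend on $F$ and $\varepsilon$.

The statement in \cite{Koh} is $(N,N)$-universality with $T=1$. In fact, with
$T=1$ and $n=N$, not even one output can be arbitrary, since every blind
function differs from $x_1+\dots+x_N$ by at least $1$ somewhere on $K$. Two
steps are therefore the best one can hope for.

\section{A Simple Example}

Consider the following $N$-dimensional version of the logistic map:
\begin{equation}
L(x)=4x\,(1-\|x\|),\qquad x\in K.
\end{equation}
It maps $K$ onto itself by stretching the cube and folding its outer part back
inside.

\begin{theorem}\label{th:lower}
Let $N\ge2$, and let $G^{(1)},\dots,G^{(T)}$ be continuous maps of $\R^N$ into
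itself. Suppose that each $G^{(t)}$ has a component which is nondecreasing along
all lines of some fixed direction. The component and the direction may depend on
$t$. Then
\[
\max_{x\in K}\bigl\|G^{(T)}\circ\dots\circ G^{(1)}(x)-L(x)\bigr\|\ge\frac13 .
\]
In particular, networks of $N$ neurons are not $(N,N)$-universal.
\end{theorem}

The last statement follows because $G_i$ is constant in the direction $e_i$.
Nothing else about Eq.~\ref{eq:dyn} is used. The bound therefore holds for all
continuous activation and characteristic functions, for weights which change in
time, and for sequential updating.

The proof is in appendix A. It follows two concentric surfaces whose order is
reversed by $L$. If the final error is small, then at every intermediate time
the image of one surface must enclose the image of the other. A maximum
principle shows that no single step can exchange their roles. Concentric
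surfaces have been used before as an obstacle for invertible flows~\cite{DDT},
and a maximum principle for narrow networks with monotone
activations~\cite{BD}. Here the steps need not be close to invertible, and the
nesting is deduced from the accuracy of the final result.

\section{Computation in Two Time Steps}

In a computation of two steps, neuron $j$ first broadcasts a message $y_j(x)$.
Neuron $i$ then has to find its output from the messages of the others. The next
lemma, proved in appendix B, says that it is enough to design the messages.

\begin{lemma}\label{lem:two}
Let $X\subset K$ be compact, let $m\le N$, and let $F:X\to\R^m$ be continuous.
For $j=1,\dots,N$ let $y_j$ be a continuous $j$-blind function on $K$. Suppose
that, for all $i\le m$ and $x,x'\in X$,
\begin{equation}
y_j(x)=y_j(x')\ \text{ for all }j\ne i\quad\Longrightarrow\quad
|F_i(x)-F_i(x')|<\varepsilon .
\label{eq:crit}
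\end{equation}
Then some network (\ref{eq:dyn}) satisfies $|G_i(G(x))-F_i(x)|<\varepsilon$ for
all $x\in X$ and $i\le m$.
\end{lemma}

\subsection{A Spare Neuron or an Exceptional Set}

Two small relaxations remove the obstruction of Theorem~\ref{th:lower}.

\begin{proposition}\label{pr:easy}
Let $N\ge3$.

(a) Networks of $N$ neurons are $(N-1,N)$-universal with $T=2$.

(b) For every continuous $F:K\to\R^N$ and every $\varepsilon>0$, some network of
$N$ neurons has error less than $\varepsilon$ at time $2$ for all inputs outside
a set of volume less than $\varepsilon$.
\end{proposition}

\begin{proof}
(a) Let $(y_1,\dots,y_{N-1})=(x_2,\dots,x_{N-1},x_1)$ and
$y_N=x_1+\dots+x_{N-1}$. Any $N-1$ of these messages determine the input, so
Lemma~\ref{lem:two} applies on $\{x\in K:x_N=0\}$.

(b) Take $X=I^N$, where $I$ is a finite union of short disjoint closed intervals
which nearly fill $[-1,1]$. Let $y_j$, as a function of $\pi_jx$, take a
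different constant value on each component of $I^{N-1}$. Any two messages then
determine the component of $X$ which contains $x$, and Lemma~\ref{lem:two}
applies again.
\end{proof}

Both devices are familiar. The first is the check sum of guessing
games~\cite{Rii}, and the second is the encoding of grid cells used
in~\cite{PYLS}. By (a) and Theorem~\ref{th:lower}, for $n\ge2$ the smallest
$(n,n)$-universal networks have exactly $n+1$ neurons.

\subsection{No Spare Neurons and No Exceptions}

Our main construction needs neither relaxation.

\begin{theorem}\label{th:upper}
For $N\ge60$, networks of $N$ neurons are $(N,N-2)$-universal with $T=2$.
\end{theorem}

The difficulty is that neuron $i$ receives only $N-1$ continuous messages. By
the Borsuk--Ulam theorem these agree at some pair of opposite points on the
boundary of the cube. No choice of messages lets the neuron recover the input,
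even roughly. The proof, given in appendix C, combines three ideas.

First, each of the neurons $1,\dots,N-1$ divides its view of the cube into small
cells and broadcasts a label for the cell it sees. By continuity, the label must
be unreliable near the walls of the cells. If different neurons use different
walls, then most labels are reliable at most points. This idea is due to
Kolmogorov~\cite{Kol}; see also Ostrand~\cite{Ost}. With $2N+1$ labels it would
work everywhere. With $N-1$ labels we use it only away from a set $Z$, of
dimension about $2N/3$, where many walls meet.

Second, $Z$ is so thin that a line in the direction $e_j$ usually meets it at
most once. Assuming that the input lies in $Z$, neuron $j$ can therefore infer
its missing coordinate and evaluate one of the required outputs directly. It
arranges for its label to be close to this value. Neuron $N$ broadcasts the
distance from $Z$, which tells the others whether to read the messages as labels
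or as values.

Third, some lines do meet $Z$ more than once. However, at any point of $Z$ this
happens in at most one of the directions $e_1,\dots,e_{N-1}$. The neurons can
therefore add a common offset to their values, chosen so that the one uncertain
neuron has the same value to send at all the points it cannot tell apart. Neuron
$N-1$ broadcasts the offset itself. The distance and the offset account for the
two lost outputs.

\section{Neurons with Self-Couplings}

If all $N$ self-couplings are restored, the theorem of Leshno et al.\ gives
$(N,N)$-universality in one step, as Kohring stated. Theorem~\ref{th:lower}
shows that, for $N\ge2$, every one of the $N^2$ connections is needed for this,
however much time is allowed. Indeed, if neuron $i$ does not receive $x_j$, then
$G_i$ is constant in the direction $e_j$. Nor does it help to add a leak term
$\lambda_ix_i$ to Eq.~\ref{eq:dyn}, since $G_i$ is then nondecreasing in the
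direction $e_i$ or $-e_i$.

If only the self-coupling of neuron $N$ is removed, the other neurons still
compute arbitrary functions, so exactly $N-1$ outputs can be prescribed. Thus
removing the first self-coupling costs one output. By Theorem~\ref{th:upper},
for $N\ge60$, removing all the others costs at most one more.

\section{Summary and Discussion}

We have determined, to within one, how many arbitrary continuous functions of its
initial state a large network of the form (\ref{eq:dyn}) can uniformly
approximate. For $N\ge60$ the number is $N-2$ or $N-1$. The value $N-2$ is
reached in the least possible time, while $N$ is out of reach at any time. We
have not been able to decide the case $N-1$. The constant $60$ has not been
optimized, and the construction gives no useful bound on $Q$.

The lower bound concerns uniform error, as Proposition~\ref{pr:easy}(b) shows it
must. It also assumes that the neurons are continuous and that the $N$ broadcast
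values form the whole state of the network. It does not cover Heaviside units,
neurons which broadcast several numbers, or the interacting internal variables
of \cite[section 5]{Koh}, which give a neuron a private memory. Within these
assumptions, one additional neuron achieves something that no increase in the
complexity of the existing neurons can.

\appendix

\section{Derivation of the Lower Bound}

We use the standard properties of the Brouwer degree~\cite{Dei}, including the
following product formula. Let $\Omega\subset\R^N$ be open and bounded, let
$\Phi$ and $\Psi$ be continuous maps of $\R^N$, and suppose
$0\notin\Psi(\Phi(\partial\Omega))$. Then
\begin{equation}
\deg(\Psi\circ\Phi,\Omega,0)=\sum_D\deg(\Phi,\Omega,D)\,\deg(\Psi,D,0).
\label{eq:prod}
\end{equation}
Here $D$ runs over the bounded components of
$\R^N\setminus\Phi(\partial\Omega)$, and $\deg(\Phi,\Omega,D)$ is the degree at
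any point of $D$.

A compact set $X$ \textit{encloses} a point or a set if that point or set lies
in a bounded component of $\R^N\setminus X$. Since $N\ge2$, there is exactly one
unbounded component.

Put $R=1/2+1/\sqrt6$, so that $R<1$ and $4R(1-R)=1/3$. Let
\[
A=\{\|x\|=\tfrac12\},\qquad B=\{\|x\|=R\},\qquad
M=\{\tfrac12\le\|x\|\le R\}.
\]
For $0\le t\le T$ let $\Phi_t$ be the composition of the first $t$ maps and
$\Psi_t$ that of the remaining ones, so that $\Psi_t\circ\Phi_t=\Phi_T$. The
sets $A_t=\Phi_t(A)$ and $B_t=\Phi_t(B)$ are compact and connected.

Suppose that $\|\Phi_T-L\|<1/3$ on $K$. We have $L(x)=2x$ on $A$, $\|L\|=1/3$ on
$B$, and $\|L\|\ge1/3$ on $M$. Hence
\begin{equation}
\|\Phi_T\|>\tfrac23\ \text{ on }A,\qquad
\|\Phi_T\|<\tfrac23\ \text{ on }B,\qquad
\Phi_T\ne0\ \text{ on }M.
\label{eq:sep}
\end{equation}
In particular $A_t$ and $B_t$ are disjoint for every $t$.

\medskip\noindent\textit{Step 1: some point is enclosed by both $A_t$ and
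$B_t$.} Let $\Omega=\{\|x\|<1/2\}$ and $\Omega'=\{\|x\|<R\}$. The straight line
homotopy from $\Phi_T$ to $x\mapsto2x$ has no zero on $A$, so
$\deg(\Phi_T,\Omega,0)=1$. Apply Eq.~\ref{eq:prod} to $\Psi_t\circ\Phi_t$. Some
term is nonzero, so there is a point $p$ with
\[
\Psi_t(p)=0\qquad\text{and}\qquad\deg(\Phi_t,\Omega,p)\ne0 .
\]
By Eq.~\ref{eq:sep}, $p\notin\Phi_t(M)$, and excision gives
$\deg(\Phi_t,\Omega',p)=\deg(\Phi_t,\Omega,p)\ne0$. The degree vanishes on the
unbounded component of the complement of the image of the boundary. Thus both
$A_t$ and $B_t$ enclose $p$.

\medskip\noindent\textit{Step 2: one of $A_t$ and $B_t$ encloses the other.}
Suppose that $A_t$ does not enclose $B_t$. Being connected, $B_t$ then lies in
the unbounded component of $\R^N\setminus A_t$. Let $D$ be the bounded component
which contains $p$. Its boundary is a nonempty subset of $A_t$, so $D\cup A_t$
is connected. This set misses $B_t$ and contains $p$. Since $B_t$ encloses $p$,
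it encloses $A_t$.

\medskip\noindent\textit{Step 3: $B_t$ encloses $A_t$ for every $t$.} This is
true for $t=0$. Assume it for $t-1$, and let the component $G^{(t)}_i$ be
nondecreasing in the direction $v\ne0$. The ray in this direction from any point
of $A_{t-1}$ must meet $B_{t-1}$. Consequently
\[
\max_{z\in A_t}z_i\le\max_{z\in B_t}z_i .
\]
Take a point of $B_t$ which attains the right hand side. The ray from it in the
direction $e_i$ misses $A_t$, so $A_t$ does not enclose $B_t$. By step 2, $B_t$
encloses $A_t$.

\medskip
Finally, by Eq.~\ref{eq:sep}, the outward radial ray from a point of $A_T$
misses $B_T$. This contradicts step 3 and proves Theorem~\ref{th:lower}.
\hfill$\square$

\section{From Messages to Networks}

We will use the following elementary fact several times.

\begin{lemma}\label{lem:read}
Let $X$ be a compact metric space, and let $p:X\to\R^d$ and $h:X\to\R$ be
continuous. Suppose that $|h(x)-h(x')|<\gamma$ whenever $p(x)=p(x')$. Then there
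is a continuous $\hat h:\R^d\to\R$ with $|\hat h\circ p-h|<\gamma$ on $X$.
\end{lemma}

\begin{proof}
The pairs with $|h(x)-h(x')|\ge\gamma$ form a compact set, on which
$\|p(x)-p(x')\|$ is at least some $r>0$. Cover $p(X)$ by finitely many open
balls of radius $r$ with centres $p(x^l)$. Let $\varphi_l$ be a partition of
unity on $p(X)$ subordinate to this cover. The function
$\sum_lh(x^l)\varphi_l$, extended continuously to $\R^d$, has the required
property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
After an affine rescaling, all the $y_j$ take values in $[2,3]$. Write
$y=(y_1,\dots,y_N)$. For $i\le m$, Lemma~\ref{lem:read} gives a continuous $h_i$
with $|h_i(\pi_iy(x))-F_i(x)|<\varepsilon$ on $X$. For $i>m$ put $h_i=0$.

The cubes $[-1,1]^{N-1}$ and $[2,3]^{N-1}$ are disjoint. By Tietze's theorem
there is therefore a continuous $i$-blind function $G_i^0$ on $\R^N$ which
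equals $y_i$ on $K$ and $h_i\circ\pi_i$ on $[2,3]^N$. The maximal error of
$G^0\circ G^0$ on $X$, in the first $m$ components, is less than $\varepsilon$.
By uniform continuity this remains true for every $G$ close enough to $G^0$ on
$[-4,4]^N$. The theorem of Leshno et al.\ provides such a $G$ of the form
(\ref{eq:dyn}).
\end{proof}

\section{Construction of the Messages}

We now prove Theorem~\ref{th:upper}. Let $N\ge60$ and $k=\lceil(N+7)/3\rceil$.
Since $k\le(N+9)/3$, we have
\begin{equation}
3k\ge N+7\qquad\text{and}\qquad2k+14\le N .
\label{eq:k}
\end{equation}
Fix a continuous $F:K\to\R^{N-2}$ and $\varepsilon>0$. We will construct
messages which satisfy Eq.~\ref{eq:crit} on $K$ with $14\varepsilon$ in place of
$\varepsilon$.

Call the neurons $1,\dots,N-1$ \textit{carriers}, and assign to them the
functions
\[
(g_1,\dots,g_{N-2},g_{N-1})=(F_2,\dots,F_{N-2},F_1,0).
\]
Each $F_i$ is thus assigned to a carrier other than $i$. Extend the $g_j$ to
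uniformly continuous functions on $\R^N$. Put $s(x)=x_1+\dots+x_N$. The linear
map $x\mapsto(\pi_jx,s(x))$ is invertible, so we can write
\[
g_j(x)=\tilde g_j(\pi_jx,s(x))
\]
with $\tilde g_j$ uniformly continuous. Choose $\delta\in(0,\varepsilon)$ such
that every $g_j$ and $\tilde g_j$ changes by less than $\varepsilon$ when its
argument moves by at most $2\delta$. The distance to an empty set is taken to be
infinite.

\subsection{The Walls}

Give each carrier $j$ a finite family of hyperplanes
\[
\Bigl\{x\in\R^N:\ \sum_{l\ne j}a_lx_l=b\Bigr\},
\]
called its \textit{walls}. Their images under $\pi_j$ cut $[-1,1]^{N-1}$ into
components, whose closures are the \textit{cells} of $j$. We require that every
cell has diameter at most $\delta$. We also require that all the coefficients
$a_l$ and $b$, of all the walls of all the carriers, are algebraically
independent over $\mathbb Q$. Both conditions are met by starting from grids of
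spacing $\delta/2$ and perturbing the coefficients slightly.

Let $Z_0$ be the set of points of $\R^N$ which lie on walls of at least $k$
different carriers, and put
\[
Z=(Z_0+\R e_N)\cap K,\qquad C_j=(Z+\R e_j)\cap K .
\]
As $Z_0$ is a finite union of affine subspaces, these sets are compact. On $K$,
the function $\dist(x,Z)$ is $N$-blind and $\dist(x,C_j)$ is $j$-blind.

\begin{lemma}\label{lem:gen}
(a) If $i$ and $j$ are carriers, $t,t'\ne0$, and the points $x$, $x+te_i$ and
$x+t'e_j$ all lie in $Z$, then $i=j$.

(b) If $i$, $j$ and $l$ are distinct carriers, then
$C_i\cap C_j\cap C_l\subset Z$.
\end{lemma}

\begin{proof}
Consider three points $p_1,p_2,p_3$ whose coordinates lie in a field
$\mathbb F$ generated over $\mathbb Q$ by $d$ real numbers. For a wall $H$ of a
carrier $q$, let $r(H)$ be the largest number of affinely independent points
among those $\pi_qp_a$ for which $p_a\in H$. The coefficients of $H$ satisfy
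$r(H)$ independent linear equations over $\mathbb F$. Hence, if there are $\nu$
coefficients in all, the field which they generate together with $\mathbb F$ has
transcendence degree at most $d+\nu-\sum_Hr(H)$ over $\mathbb Q$. By algebraic
independence this degree is at least $\nu$, so
\begin{equation}
\sum_Hr(H)\le d .
\label{eq:count}
\end{equation}

(a) Suppose $i\ne j$. Changing only the last coordinates of the three given
points, we obtain $p_1,p_2,p_3\in Z_0$. These are described by
$x_1,\dots,x_{N-1}$, $t$, $t'$ and three last coordinates, so we may take
$d=N+4$. Let $n_q$ be the number of the $p_a$ which lie on a wall of carrier
$q$. Then $\sum_qn_q\ge3k$.

If $q\notin\{i,j\}$, the three points $\pi_qp_a$ are affinely independent, as
one sees from coordinates $i$ and $j$. The walls of $q$ then contribute at least
$n_q$ to Eq.~\ref{eq:count}. If $q\in\{i,j\}$, the three projections are not all
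equal, and the contribution is at least $n_q-1$. Thus $3k-2\le N+4$, contrary to
Eq.~\ref{eq:k}.

(b) Suppose that $x\notin Z$ lies in the intersection. Then $x+t_1e_i$,
$x+t_2e_j$ and $x+t_3e_l$ lie in $Z$ for some nonzero $t_1,t_2,t_3$. As before
we obtain three points of $Z_0$, now with $d=N+5$. Coordinates $i$, $j$ and $l$
show that these points remain affinely independent when any one coordinate is
deleted. Thus $3k\le N+5$, again contrary to Eq.~\ref{eq:k}.
\end{proof}

\subsection{The Offset}

Put $\eta=\delta/(4N)$. In the next lemma $\tau$ is the common offset, and $u_j$
and $v_j$ are the estimates which carrier $j$ makes of $s$ and $\tau$.

\begin{lemma}\label{lem:off}
There are a continuous $\tau:Z\to\R$, pairwise disjoint sets
$U_1,\dots,U_{N-1}\subset Z$, and continuous $j$-blind functions $u_j,v_j$ on
$K$ such that, for every carrier $j$,
\begin{align}
|\tilde g_j(\pi_jx,u_j(x))+v_j(x)-g_j(x)-\tau(x)|&<\eta
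&&\text{on }Z,\label{eq:val}\\
|u_j-s|<\eta\quad\text{and}\quad|v_j-\tau|&<\eta
&&\text{on }Z\setminus U_j.\label{eq:est}
\end{align}
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\eta/3)$ such that each $\tilde g_j$ changes by less than
$\eta/3$ when its last argument moves by at most $\gamma$. Then choose $\ell>0$
such that $s$ and all the $g_j$ change by less than $\gamma$ over distances less
than $\ell$.

For $x,x'\in Z$ write $x\sim x'$ if $x-x'\in\R e_j$ for some carrier $j$. This
relation is reflexive, symmetric and closed, and by Lemma~\ref{lem:gen}(a) it is
transitive. The quotient $Z/{\sim}$ is therefore a compact Hausdorff space. Let
\[
E_j=\{x\in Z:\ Z\cap(x+\R e_j)\text{ has diameter at least }\ell\}.
\]
These sets are compact. By Lemma~\ref{lem:gen}(a) they are pairwise disjoint,
and each is a union of equivalence classes. Their images in the quotient are
disjoint closed sets, and so have pairwise disjoint open neighbourhoods.
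Urysohn's lemma now gives continuous functions $\beta_j:Z\to[0,1]$, constant on
classes, such that $\beta_j=1$ on $E_j$ and the sets $U_j=\{\beta_j>0\}$ are
pairwise disjoint. Define
\[
\tau=-\sum_{l=1}^{N-1}\beta_l\,g_l .
\]

Let $x,x'\in Z$ with $\pi_jx=\pi_jx'$. If $\|x-x'\|\ge\ell$, then both points
lie in $E_j$, where $g_j+\tau=0$. If $\|x-x'\|<\ell$, then the two values of
$g_j+\tau$ differ by less than $2\gamma$, because $\beta_l(x)=\beta_l(x')$ for
all $l$ and $\sum_l\beta_l\le1$. By Lemma~\ref{lem:read} there is a continuous
$j$-blind function $d_j$ with $|d_j-g_j-\tau|<2\gamma$ on $Z$.

On the compact set $Z\setminus U_j$ the first case does not occur.
Lemma~\ref{lem:read} therefore gives a continuous $j$-blind $u_j$ with
$|u_j-s|<\gamma$ on that set. Put
\[
v_j(x)=d_j(x)-\tilde g_j(\pi_jx,u_j(x)).
\]
Then Eq.~\ref{eq:val} holds, and on $Z\setminus U_j$ we have
$|v_j-\tau|<2\gamma+\eta/3<\eta$.
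\end{proof}

\subsection{Rounding the Estimates}

A message can serve as a label only where it takes values in a prescribed
countable set, so the estimates have to be rounded. A continuous rounding fails
on some intervals, and we must ensure that few carriers fail at the same input.
Let
\[
I_j=\delta\Z+[(4j-1)\eta,(4j+1)\eta],\qquad j=1,\dots,N-1 .
\]
These sets miss $\delta\Z$, and their open $\eta$-neighbourhoods are pairwise
disjoint. Let $\sigma_j:\R\to\R$ be the continuous function which equals
$n\delta$ on the component of $\R\setminus I_j$ containing $n\delta$, for each
$n\in\Z$, and is linear on each interval of $I_j$. Then
$|\sigma_j(t)-t|\le\delta$ for all $t$.

We also switch the estimates off away from $C_j$. For radii $\lambda_j>0$ put
\[
\chi_j(x)=\max\{0,\,1-\dist(x,C_j)/\lambda_j\},\qquad
\bar u_j=\chi_ju_j,\qquad\bar v_j=\chi_jv_j .
\]
These functions are continuous and $j$-blind, and $\chi_j=1$ on $Z$. Both
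$\sigma_j(\bar u_j)$ and $\sigma_j(\bar v_j)$ lie in $\delta\Z$ outside the
compact set
\[
D_j=\{x\in K:\ \bar u_j(x)\in I_j\ \text{ or }\ \bar v_j(x)\in I_j\}.
\]

\begin{lemma}\label{lem:six}
The radii can be chosen so that no point of $K$ lies in more than six of the
sets $D_j$.
\end{lemma}

\begin{proof}
Whatever the radii, a point $x\in Z$ lies in at most three of the $D_j$. Indeed,
if $x\in D_j$, then by Eq.~\ref{eq:est} either $x\in U_j$, or
$\dist(s(x),I_j)<\eta$, or $\dist(\tau(x),I_j)<\eta$. Each of these holds for at
most one $j$.

Let $C_j'=\{x\in K:\dist(x,C_j)\le\lambda_j\}$. Since $0\notin I_j$, we have
$D_j\subset C_j'$. Choose $\lambda_1,\lambda_2,\dots$ in this order. When
$\lambda_j$ is to be chosen, the compact sets
\[
D_1,\dots,D_{j-1},\qquad C_1',\dots,C_{j-1}',\qquad C_{j+1},\dots,C_{N-1}
\]
are known. Take $\lambda_j$ so small that every intersection of some of these
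sets which misses $C_j$ also misses $C_j'$. This is possible because there are
finitely many such intersections and each is compact.

Now let $j_1<\dots<j_7$ and $D=D_{j_1}\cap\dots\cap D_{j_4}$. The set $D$ misses
$Z$, so Lemma~\ref{lem:gen}(b) gives
\[
D\cap C_{j_5}\cap C_{j_6}\cap C_{j_7}=\emptyset .
\]
By the choice of $\lambda_{j_5}$, then of $\lambda_{j_6}$, and then of
$\lambda_{j_7}$, this intersection stays empty as the three sets $C_j$ are
replaced in turn by $C_j'$. Hence $D_{j_1}\cap\dots\cap D_{j_7}$ is empty.
\end{proof}

\subsection{The Messages}

Fix such radii and put
\[
\Lambda_j(x)=\tilde g_j(\pi_jx,\bar u_j(x))+\bar v_j(x).
\]
Since $g_{N-1}=0$, Eq.~\ref{eq:val} gives
$|\Lambda_j-\Lambda_{N-1}-g_j|<2\eta<\varepsilon$ on $Z$. By continuity there is
a $\rho\in(0,1)$ such that, for all carriers $j$ and all $x\in K$,
\begin{equation}
|\Lambda_j(x)-\Lambda_{N-1}(x)-g_j(x)|<\varepsilon
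\qquad\text{if }\dist(x,Z)\le\rho .
\label{eq:near}
\end{equation}

Only now do we fix the thickness of the walls. Choose $w\in(0,\delta)$ so that
no $x\in K$ with $\dist(x,Z)\ge\rho$ is within distance $w$ of walls of $k$
different carriers. If this were impossible, then by compactness some point of
$K$ at distance at least $\rho$ from $Z$ would lie on walls of $k$ different
carriers, and hence in $Z$.

For each cell $c$ of carrier $j$ pick a point $p_c\in c$, and let
\[
\varphi_c(x)=\frac{\max\{0,\,w-\dist(\pi_jx,c)\}}
{\sum_{c'}\max\{0,\,w-\dist(\pi_jx,c')\}},
\]
where $c'$ runs over the cells of $j$. These functions form a continuous
$j$-blind partition of unity on $K$, and $\varphi_c(x)>0$ implies
$\|\pi_jx-p_c\|\le2\delta$. Choose numbers $\zeta_c\in(0,\varepsilon)$ such that
the countable sets
\[
V_c=\{\tilde g_j(p_c,a)+b+\zeta_c:\ a,b\in\delta\Z\}
\]
are disjoint for different cells of $j$. This can be done one cell at a time,
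since each choice has to avoid only countably many values. The messages are
\begin{align}
y_j(x)&=\sum_c\varphi_c(x)\Bigl[\tilde g_j\bigl(p_c,\sigma_j(\bar u_j(x))\bigr)
+\sigma_j(\bar v_j(x))+\zeta_c\Bigr],\qquad j\le N-1,\\
y_N(x)&=\min\{1,\dist(x,Z)\}.
\end{align}
Each $y_j$ is continuous and $j$-blind.

The message of a carrier can be read in two ways. As a value, it satisfies
\begin{equation}
|y_j-\Lambda_j|<\varepsilon+\delta+\varepsilon<3\varepsilon\qquad\text{on }K.
\label{eq:close}
\end{equation}
To read it as a label, call carrier $j$ \textit{reliable} at $x$ if
$x\notin D_j$ and $x$ is at distance more than $w$ from all walls of $j$. In
that case only the cell $c$ containing $\pi_jx$ has $\varphi_c(x)>0$, and
$y_j(x)\in V_c$. Therefore
\begin{equation}
\text{$j$ reliable at $x$ and $x'$, and }y_j(x)=y_j(x')
\quad\Longrightarrow\quad\|\pi_jx-\pi_jx'\|\le\delta .
\label{eq:label}
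\end{equation}

It remains to check Eq.~\ref{eq:crit}. Let $i\le N-2$, and let $x,x'\in K$
satisfy $y_j(x)=y_j(x')$ for all $j\ne i$. Since $y_N(x)=y_N(x')$ and $\rho<1$,
either both points are within distance $\rho$ of $Z$, or neither is.

Suppose that both are. Let $j\ne i$ be the carrier to which $F_i$ is assigned.
By Eqs.~\ref{eq:near} and \ref{eq:close}, we have
$|y_j-y_{N-1}-F_i|<7\varepsilon$ at both points. The difference $y_j-y_{N-1}$ is
the same at both, so $|F_i(x)-F_i(x')|<14\varepsilon$.

Suppose that neither is. By the choice of $w$ and Lemma~\ref{lem:six}, at most
$(k-1)+6$ carriers are unreliable at each of the two points. Among the $N-2$
carriers other than $i$, Eq.~\ref{eq:k} leaves at least
\[
N-2-2(k+5)\ge2
\]
which are reliable at both. Two different projections $\pi_j$ together retain
every coordinate, so Eq.~\ref{eq:label} gives $\|x-x'\|\le\delta$. Hence
$|F_i(x)-F_i(x')|<\varepsilon$.

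Lemma~\ref{lem:two} now provides a network whose error at time $2$ is less than
$14\varepsilon$ on all of $K$. As $\varepsilon$ was arbitrary,
Theorem~\ref{th:upper} follows. \hfill$\square$

\end{document}
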